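# Debiased Estimating Equations for Mendelian Randomization with a Small Reference Panel: Sharp Conditions for Normality and the Exact Minimax Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) with many correlated single nucleotide polymorphisms (SNPs) relies on a linkage disequilibrium (LD) matrix estimated from a reference panel. The debiased estimating equation method (DEEM) is known to be asymptotically normal when the total instrument strength is at least of the order of the number $q$ of SNPs and the estimated matrices have relative error $o(q^{-1/2})$. The second requirement calls for a panel far larger than $q$. We lower the required strength to any order above $\sqrt q$, which is best possible. We also remove the link between $q$ and the panel size, using a trace correction computed from held-out reference individuals. Without this correction, DEEM can fail. We then find the exact cost of a finite panel. With $m$ Gaussian reference individuals and unrestricted LD blocks of size $d<m$, the asymptotic minimax variance is the known-LD variance divided by $1-d/m$, and an explicit estimator attains it. If a block has at least $m+5$ SNPs, no estimator is uniformly consistent. An extension allows direct effects that are not identically distributed.

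*Keywords:* Causal inference, Linkage disequilibrium, Minimax efficiency, Reference panel, Weak instrumental variables.

## 1 Introduction

MR estimates the effect of an exposure on an outcome by treating SNPs as instrumental variables (IVs). Most analyses see only summary statistics from genome-wide association studies (GWAS). When the SNPs are correlated, their LD must be learned from a reference panel, which often has fewer individuals than there are SNPs. This paper determines how such a panel affects the validity and efficiency of MR.

The theory for $q$ independent weak IVs is well developed. The profile score (Zhao et al., 2020) and the debiased inverse-variance weighted estimator (Ye et al., 2021) are asymptotically normal once the total strength exceeds $\sqrt q$ in order. Tse (2026) compares the two, again under independence. The same threshold arises with individual-level data (Chao and Swanson, 2005), and Mikusheva and Sun (2022) show that it cannot be lowered uniformly over the first-stage coefficients. Limited information maximum likelihood (LIML) has the variance of Bekker (1994) and is optimal among rotation-invariant procedures (Chioda and Jansson, 2009). In all these results, the correlation among the IVs is known.

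Methods for correlated SNPs, such as those of Burgess et al. (2016) and Xue et al. (2023), are not designed for many weak IVs. The closest earlier work is DEEM (Wang et al., 2024), which handles both features. Its main theorem has three restrictions.

- The SNP–exposure associations $\gamma$ must satisfy $n\|\gamma\|^2\ge cq$, where $n$ is the GWAS sample size.
- The working covariance matrix must converge to a well-conditioned limit.
- The nuisance matrices must have relative error $o(q^{-1/2})$. With a panel of size $m$ and LD blocks of sizes $d_k$, the authors verify this when $m\gg q\max_kd_k$. In their simulations, $q$ and $m$ are comparable.

They leave open the optimal regularization of the working matrix and the treatment of direct effects that are not i.i.d.

We make four contributions. First, we prove asymptotic normality of a corrected DEEM estimator without these three restrictions (Theorem 1). When the exposure and outcome standard errors are proportional, the correction vanishes, and our conditions for the debiased estimator are necessary and sufficient. The weaker strength condition also applies to the original estimator (Corollary 1).

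Second, we show that some correction is needed. The original estimator can fail as soon as $q\gg m^2$ (Proposition 1).

Third, we obtain the exact asymptotic minimax variance for arbitrary block sizes bounded away from $m$, at every strength above the $\sqrt q$ threshold (Theorems 2 and 3). The factor $1-d/m$ is familiar as the loss from inverting a sample covariance matrix when the signal direction is known (Reed et al., 1974). We show that the same factor governs the weak-IV problem and that no estimator can improve on it, even though the diagonal of the LD matrix is known.

Fourth, we allow independent direct effects with different distributions (Theorem 4).

Section 2 presents the method and its optimality, Section 3 treats direct effects, and Section 4 discusses limitations. Regularity conditions and proofs are in the Appendix.

## 2 The Trace-Corrected Estimating Equation Method

### 2.1 Set-up

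Let $\hat\gamma$ and $\hat\Gamma$ be the estimated marginal associations of $q$ SNPs with the exposure and the outcome. Let $\tilde\gamma$ be the estimate from a supplemental exposure sample. The three samples are independent, with sizes $n_e,n_o,n_s$, and $n=\min(n_e,n_o)$. Following Wang et al. (2024), we assume
$$
\hat\gamma\sim N(\gamma,\Sigma_\gamma),\quad \hat\Gamma\sim N(\beta_X\gamma,\Sigma_\Gamma),\quad \Sigma_\gamma=S_\gamma RS_\gamma,\quad \Sigma_\Gamma=S_\Gamma RS_\Gamma. \tag{1}
$$
Here $\beta_X$ is the causal effect and $R$ is the unknown, possibly singular, LD matrix. The diagonal matrices of standard errors $S_\gamma,S_\Gamma$ are treated as known.

The panel consists of i.i.d. standardized genotypes $G_1,\dots,G_m$, independent of the GWAS data, with $EG_i=0$ and $EG_iG_i^T=R$. We use the first $m_1$ for training and hold out the other $m_2=m-m_1$. Put $\check R=m_2^{-1}\sum_{i>m_1}G_iG_i^T$. A check on any matrix means that $R$ has been replaced by $\check R$.

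Let $\mathcal F$ be generated by the supplemental sample and the training panel. The selected SNP set and the inverse working covariance matrix $W\succeq0$ may be arbitrary functions of $\mathcal F$. Model (1) and all moments are conditional on $\mathcal F$.

### 2.2 The Corrected Estimating Equation

DEEM solves $U(\beta)=0$, where
$$
U(\beta)=\{\hat\gamma-Q(\beta)(\hat\Gamma-\beta\hat\gamma)\}^TW(\hat\Gamma-\beta\hat\gamma),\qquad Q(\beta)=-\beta\,\mathrm{diag}\{(r_j+\beta^2)^{-1}\}.
$$
For $\mathcal F$-measurable $r_j>0$, we have $EU(\beta_X)=\Delta(\beta_X;R)$, where
$$
\Delta(\beta;R)=\beta\sum_{j=1}^q\frac{[W\Sigma_\Gamma]_{jj}-r_j[W\Sigma_\gamma]_{jj}}{r_j+\beta^2}. \tag{2}
$$
DEEM takes $r_j=[W\hat\Sigma_\Gamma]_{jj}/[W\hat\Sigma_\gamma]_{jj}$, which makes (2) vanish at the estimated LD matrix. The remaining errors can accumulate across SNPs.

**Proposition 1.** *Let $R=I_q$, treated as $q/2$ blocks of size two, and let the panel be Gaussian with $m\ge3$. Let $\beta_X=1$, $S_\Gamma=n^{-1/2}I$ and $S_\gamma=n^{-1/2}\mathrm{diag}(2,3,2,3,\dots)$. Implement DEEM with the blockwise sample correlation matrix $\hat R$ and the recommended choice $W^{-1}=S_\Gamma(\hat R+I)S_\Gamma$. Suppose $\sqrt q\ll n\|\gamma\|^2\le Cq$ and $q/m^2\to\infty$.*

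*Then, for every fixed $b$, with probability tending to one, $U$ has no zero within $b\sqrt q/(n\|\gamma\|^2)$ of $\beta_X$. If also $n\|\gamma\|^2=o(q/m)$, it has no zero in $[1/2,2]$.*

The nominal standard error here is $O\{\sqrt q/(n\|\gamma\|^2)\}$, so the normal limit fails even when $n\|\gamma\|^2\asymp q$.

The bias (2) is linear in $R$, so held-out individuals estimate it without bias. This combines sample splitting with randomized trace estimation (Hutchinson, 1989). Define
$$
s_1(\beta)=U(\beta)-\Delta(\beta;\check R),\qquad s_2(\beta)=\tilde\gamma^TW(\hat\Gamma-\beta\hat\gamma). \tag{3}
$$
The $r_j$ may be any $\mathcal F$-measurable numbers in a fixed compact subset of $(0,\infty)$, such as the truncated DEEM values from the training panel.

**Proposition 2.** *For every $m_2\ge1$, $Es_1(\beta_X)=0$. If $S_\Gamma=\sqrt r\,S_\gamma$ and all $r_j=r$, then $s_1=U$.*

### 2.3 The Ensemble Estimator

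Let $\hat\beta_2$ be the zero of $s_2$ and $\hat\beta_1$ the zero of $s_1$ specified below. The ensemble estimator is $\hat\beta_w=w_1\hat\beta_1+w_2\hat\beta_2$, with $\mathcal F$-measurable weights that sum to one.

Let $\Psi=(\psi_{ij})$ be the asymptotic covariance matrix defined in Appendix A1. It has the same form as in Wang et al. (2024). We consider weights under which the leading terms do not cancel:
$$
w_1^2\psi_{11}+w_2^2\psi_{22}\le C\,w^T\Psi w. \tag{4}
$$
All weights satisfy (4) if, for some $c>0$,
$$
|\psi_{12}|\le(1-c)(\psi_{11}\psi_{22})^{1/2}. \tag{5}
$$

**Theorem 1.** *Suppose Conditions A1–A3 in Appendix A1 hold.*

*(i) With probability tending to one, $s_1$ has exactly one zero $\hat\beta_1$ in a fixed neighborhood of $\beta_X$, and $\hat\beta_1$ is consistent. Moreover, $\psi_{11}^{-1/2}(\hat\beta_1-\beta_X)\to N(0,1)$ if and only if Condition A4 holds.*

*(ii) Under Condition A4 and (4),*
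$$
(w^T\Psi w)^{-1/2}(\hat\beta_w-\beta_X)\to N(0,1).
$$

*(iii) Under Conditions A4 and A5, the estimator $\hat\Psi$ in (8) satisfies $\hat\psi_{ij}-\psi_{ij}=o_P\{(\psi_{ii}\psi_{jj})^{1/2}\}$. If (5) also holds, the weights $\hat w=\hat\Psi^{-1}\mathbf 1/(\mathbf 1^T\hat\Psi^{-1}\mathbf 1)$ give*
$$
(\mathbf 1^T\hat\Psi^{-1}\mathbf 1)^{1/2}(\hat\beta_{\hat w}-\beta_X)\to N(0,1).
$$

*Conversely, in the proportional case of Condition A1, $s_1$ has a consistent zero only if Condition A2 holds for $i=1$.*

Statements about $\hat\beta_1$ alone use the conditions only for $i=1$. In practice, one takes the zero of $s_1$ nearest to $\hat\beta_2$.

**Remark 1.** Condition A1 has two cases.

- In the *proportional case*, $S_\Gamma=\sqrt r\,S_\gamma$, and the eigenvalues of $W$ and $R$ are unrestricted. The strength condition A2 is simply $\psi_{ii}\to0$.
- In the *bounded case*, the standard errors need not be proportional. The strength condition for $\hat\beta_1$ is $n\|\gamma\|^2/\sqrt q\to\infty$.

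In neither case must $W$ converge. For a Gaussian panel, or for independent blocks with bounded whitened genotypes, Condition A3 only asks that $m_2\to\infty$, however slowly. Condition A4 says that no single chi-squared component dominates $s_1$.

The proof also improves the theorem for the original estimator, whose working matrix $V$ may depend on all the data. Here $\Sigma_\gamma$ and $\Sigma_\Gamma$ need not share a correlation matrix. Let $D_\gamma$ be diagonal with entries $[W\Sigma_\gamma]_{jj}/W_{jj}$, and define $D_\Gamma$ likewise.

**Corollary 1.** *Assume the matrix conditions of Wang et al. (2024):*

- *$\|\Sigma_\gamma\|$ and $\|\Sigma_\Gamma\|$ are of order $n^{-1}$;*
- *for some $\mathcal F$-measurable $W$, all eigenvalues of $W^{-1},D_\gamma,D_\Gamma$ are of order $n^{-1}$;*
- *$V^{-1},\hat D_\gamma,\hat D_\Gamma$ estimate $W,D_\gamma,D_\Gamma$ with relative spectral error $O_P(\epsilon_n)$, where $\epsilon_n\sqrt q\to0$.*

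*Put $r_j=[D_\Gamma]_{jj}/[D_\gamma]_{jj}$. Suppose Conditions A2 and A5 hold in the bounded case, and $|\tilde\gamma^TW\gamma|\ge cq^{-1/2}n\|\gamma\|\|\tilde\gamma\|$. Then the original DEEM equation has a unique local solution with probability tending to one, and its ensemble has the limit in Theorem 1(ii) for weights satisfying (4).*

**Remark 2.** The assumptions of Theorem 1 of Wang et al. (2024) imply those of Corollary 1, as shown after its proof. Their statement omits (4), but their proof relies on such a condition when it adds the remainders of the two expansions.

### 2.4 The Working Matrix and the Exact Cost of LD Estimation

Consider a fixed list of $q$ SNPs. Let $R=\mathrm{diag}(R_1,\dots,R_K)$ be nonsingular, with known blocks of sizes $d_k$, and put $\phi_k=d_k/m$. Assume $S_\Gamma\propto S_\gamma$, as in the covariance formulas of Wang et al. (2024), and $\tilde\gamma\sim N(\gamma,(n_e/n_s)\Sigma_\gamma)$.

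The pooled estimate $\bar\gamma=(n_e\hat\gamma+n_s\tilde\gamma)/(n_e+n_s)$ has covariance $\Sigma_0=S_0RS_0$. In this subsection, $r$ is defined by $S_\Gamma=\sqrt r\,S_0$. The strength of block $k$ is $\lambda_k=\gamma_k^T\Sigma_{0,k}^{-1}\gamma_k$, and the total strength is $\lambda=\sum_k\lambda_k$. Define
$$
\sigma_*^2=\frac1{\lambda^2}\sum_{k=1}^K\frac{(r+\beta_X^2)\lambda_k+rd_k}{1-\phi_k}. \tag{6}
$$
For blocks of equal size $d$, this is the known-LD variance $(r+\beta_X^2)/\lambda+rq/\lambda^2$ divided by $1-d/m$.

Take $m_2=\lceil\sqrt m\rceil$, and let $\hat R_k$ be block $k$ of $m_1^{-1}\sum_{i\le m_1}G_iG_i^T$. Using generalized inverses if necessary, set
$$
W=S_0^{-1}\mathrm{diag}\{(1-\phi_k)\hat R_k^{-1}\}S_0^{-1},\qquad
\hat\beta_{\rm eff}=\arg\min_\beta\frac{(\hat\Gamma-\beta\bar\gamma)^TW(\hat\Gamma-\beta\bar\gamma)}{r+\beta^2}. \tag{7}
$$
This LIML-type estimator solves the DEEM equation with $\bar\gamma$ in place of $\hat\gamma$.

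**Theorem 2.** *Under Conditions A3 and A6, if $\lambda/\sqrt q\to\infty$, then $\sigma_*^{-1}(\hat\beta_{\rm eff}-\beta_X)\to N(0,1)$. The variance estimator (8), computed with $\bar\gamma$ and $S_0$, satisfies $\hat\psi_{11}/\sigma_*^2\to1$ in probability.*

Theorem 2 needs neither Gaussian genotypes nor bounds on the eigenvalues of $R$.

For the lower bound, fix $\beta_0$. Let $\Theta_n$ contain all $(\beta_X,\gamma,R)$ such that $|\beta_X-\beta_0|\le1$, $\lambda_n/2\le\lambda\le2\lambda_n$, and $R$ is a nonsingular correlation matrix with the given blocks.

**Theorem 3.** *Let the panel be Gaussian.*

*(i) Under Condition A6(i), if $\lambda_n/\sqrt q\to\infty$, then*
$$
\lim_{b\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\Theta_n}E\min\left\{\frac{(\hat\beta-\beta_X)^2}{\sigma_*^2},\,b\right\}\ge1 .
$$
*The expectation is unconditional, and the infimum is over all functions of $(\hat\gamma,\tilde\gamma,\hat\Gamma,G_1,\dots,G_m)$. If $\log K=o(m)$, equality holds and $\hat\beta_{\rm eff}$ attains it.*

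*(ii) Suppose some $d_k\ge m+5$. Fix any $\lambda>0$ and any two values of $\beta_X$. For every test between these values, the two worst-case error probabilities over $(\gamma,R)$ of strength $\lambda$ sum to at least one.*

**Remark 3.** The bound covers every SNP selection rule, working matrix and ensemble weight. It gives a minimax answer to the question of Wang et al. (2024) about the ridge constant $c$ in $\hat R+cI$. In this model, $c=0$ with the block factors $1-\phi_k$ is both valid and optimal.

## 3 Extension to Heterogeneous Direct Effects

Now let $\hat\Gamma$ contain the additional term $P\beta_G$. Here $\beta_G$ holds the direct effects of all SNPs, and $P$ maps them through LD to marginal effects of the selected SNPs. Let $R$ and $W$ have common diagonal blocks. Taking $Q=0$ in (3), as Ye et al. (2021) do for independent SNPs, gives the block contributions
$$
t_{1k}(\beta)=\hat\gamma_k^TW_k(\hat\Gamma_k-\beta\hat\gamma_k)+\beta\,\mathrm{tr}(W_k\check\Sigma_{\gamma,k}),\qquad
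t_{2k}(\beta)=\tilde\gamma_k^TW_k(\hat\Gamma_k-\beta\hat\gamma_k).
$$
Both are linear in $\hat\Gamma$, so the variances of the direct effects need not be estimated.

Let $\hat\beta_{i,\rm p}$ solve $\sum_kt_{ik}(\beta)=0$. We use the cluster sandwich estimator (Liang and Zeger, 1986)
$$
[\hat\Psi_{\rm p}]_{ij}=\frac{\sum_kt_{ik}(\hat\beta_{i,\rm p})\,t_{jk}(\hat\beta_{j,\rm p})}{(\sum_kt_{ik}')(\sum_kt_{jk}')}.
$$

**Theorem 4.** *Under Conditions A3 and A7, the conclusions of Theorem 1(ii) and (iii) hold for $\hat\beta_{1,\rm p}$, $\hat\beta_{2,\rm p}$ and $\hat\Psi_{\rm p}$. The matrix $\Psi_{\rm p}$ of Appendix A1 replaces $\Psi$ throughout, including in (4) and (5).*

## 4 Discussions

The reference panel plays two roles. Removing bias and estimating the variance need a held-out sample whose size does not depend on the number of SNPs. Efficient weighting needs a panel that is large relative to the LD blocks, and (6) gives the exact loss otherwise.

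The least favorable LD matrices in Theorem 3 are very ill-conditioned. A ridge penalty may therefore help at a particular $R$, or over a class with more structure. We retain the Gaussian summary model and assume that the panel matches the GWAS population. Estimated standard errors are covered only through Corollary 1. Unknown sample overlap and correlated pleiotropy are not treated, and we have not studied finite-sample performance numerically.

# Appendix

## A1 Notations and Regularity Conditions

The letters $c,C$ denote positive constants, and primes denote derivatives in $\beta$. Conditions on $\mathcal F$-measurable quantities hold in probability. Convergence in distribution is conditional on $\mathcal F$, in probability, and hence also unconditional. By passing to almost surely convergent subsequences, we may treat $\mathcal F$-measurable quantities as nonrandom.

Let $Z=(\hat\gamma^T,\hat\Gamma^T)^T$, $\Omega=\mathrm{diag}(\Sigma_\gamma,\Sigma_\Gamma)$ and $\Sigma=\Sigma_\Gamma+\beta_X^2\Sigma_\gamma$. Write $U(\beta)=Z^TM(\beta)Z$ with $M(\beta)$ symmetric, and put $H=\Omega^{1/2}M(\beta_X)\Omega^{1/2}$. With $a_1=W\gamma$ and $a_2=W\tilde\gamma$, define
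$$
\mu_i=a_i^T\gamma,\qquad v_{ij}=a_i^T\Sigma a_j+2\,\mathrm{tr}(H^2)1\{i=j=1\},\qquad \psi_{ij}=\frac{v_{ij}}{\mu_i\mu_j}.
$$
Let $\nabla$ denote the gradient in $Z$. Compute $\check\Omega_a$ and $\check\Omega_b$ from the two halves of the held-out sample. With everything evaluated at $\hat\beta_1$, set
$$
\hat\psi_{ij}=\frac{\nabla s_i^T\check\Omega\nabla s_j-2\,\mathrm{tr}(M\check\Omega_aM\check\Omega_b)1\{i=j=1\}}{s_i's_j'}. \tag{8}
$$

**Condition A1.** $|\beta_X|\le C$, $C^{-1}\le r_j\le C$, $\mu_i\ne0$, $v_{ii}>0$, and one of the following holds.

- *Proportional case:* $S_\Gamma=\sqrt r\,S_\gamma$ and all $r_j=r$. Put $\bar v_i=v_{ii}$.
- *Bounded case:* $\|\Omega\|\le C/n$, $\|W\|\le Cn$ and $\mu_1\ge cn\|\gamma\|^2$. Put $\bar v_1=q+n\|\gamma\|^2$ and $\bar v_2=n\|\tilde\gamma\|^2$.

**Condition A2.** $\bar v_i/\mu_i^2\to0$ for $i=1,2$.

**Condition A3.** There is $\nu\ge1$ with $\nu/m_2\to0$ such that $\mathrm{var}(G_m^TAG_m)\le\nu\,\mathrm{tr}(ARAR)$ for all symmetric $A$.

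**Condition A4.** $\|H\|^2/v_{11}\to0$.

**Condition A5.** $\bar v_i\le Cv_{ii}$ for $i=1,2$.

A Gaussian panel has $\nu=2$. If the whitened genotype blocks $\xi_k$ are independent and $\|\xi_k\|^2\le b$, one can take $\nu=\max(2,b)$. Indeed, the block terms of a quadratic form are then uncorrelated, and $E(\xi_k^TA\xi_k)^2\le b\,\mathrm{tr}(A^2)$.

In the bounded case, Conditions A2 and A5 imply A4, because $\|H\|\le C$ and $\mu_1\le C\bar v_1$ forces $\bar v_1\to\infty$.

**Condition A6.** (i) $m,q\to\infty$, $\max_k\phi_k\le1-c_0$ for some $c_0>0$, $C^{-1}\le r\le C$ and $|\beta_X|\le C$. (ii) $P(\hat R_k\succeq cR_k\text{ for all }k)\to1$.

For a Gaussian panel, part (ii) follows from part (i) and $\log K=o(m)$. This is a union bound over $P\{\lambda_{\min}^{1/2}(R_k^{-1}\hat R_k)\le1-\sqrt{d_k/m_1}-t\}\le e^{-m_1t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

For Section 3, let $t_{ik}^\circ$ be $t_{ik}(\beta_X)$ with $R$ in place of $\check R$. Put $u_{ik}=\mathrm{var}(t_{ik}^\circ)$, $u_i=\sum_ku_{ik}$ and $\mu_{ik}=-Et_{ik}'$, so that $\mu_i=\sum_k\mu_{ik}$. Let $\Psi_{\rm p}$ be the covariance matrix of $(\sum_kt_{ik}^\circ/\mu_i)_{i=1,2}$.

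**Condition A7.**

(i) Each column of $P$ is supported in one block.

(ii) The $\beta_{G,j}$ are independent of each other, of $\mathcal F$, of the panel and of the sampling errors. They satisfy $E\beta_{G,j}=0$ and $E\beta_{G,j}^4\le C(E\beta_{G,j}^2)^2<\infty$.

(iii) $a_i^T\Sigma_\gamma a_i=o(\mu_i^2)$ for $i=1,2$, and $\mathrm{tr}\{(W\Sigma_\gamma)^2\}=o(\mu_1^2)$.

(iv) $\max_ku_{ik}/u_i\to0$ and $\sum_k\mu_{ik}^2/\mu_i^2\to0$ for $i=1,2$.

Part (i) holds when the LD of all SNPs is block diagonal. Part (iii) is implied by Conditions A1 and A2. Part (iv) says that no block dominates.

## A2 Proofs

### A2.1 Preliminary Bounds

Write $Z=EZ+\Omega^{1/2}\xi$ with $\xi$ standard normal. For symmetric $A$, the variable $T=g^T\xi+\xi^TA\xi-\mathrm{tr}A$ satisfies
$$
\mathrm{var}(T)=\|g\|^2+2\,\mathrm{tr}(A^2),\qquad ET^4\le15\,\mathrm{var}(T)^2. \tag{9}
$$
The inequality holds because the fourth cumulant is $48\{\mathrm{tr}(A^4)+g^TA^2g\}\le12\,\mathrm{var}(T)^2$.

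Applying Condition A3 to the two diagonal blocks of a symmetric $A$ gives
$$
E[\mathrm{tr}\{A(\check\Omega-\Omega)\}]^2\le\frac{2\nu}{m_2}\,\mathrm{tr}(A\Omega A\Omega). \tag{10}
$$
Expanding $U$ gives
$$
\mathrm{tr}\{M(\beta)\Omega\}=-\beta\,\mathrm{tr}(W\Sigma_\gamma)-\mathrm{tr}\{Q(\beta)W(\Sigma_\Gamma+\beta^2\Sigma_\gamma)\}=\Delta(\beta;R).
$$
Let $s_1^\circ=U-\Delta(\cdot\,;R)$ and $s_2^\circ=s_2$. Then
$$
Es_1^\circ(\beta)=(\beta_X-\beta)\mu_1-(\beta_X-\beta)^2\gamma^TQ(\beta)W\gamma,\qquad Es_2^\circ(\beta)=(\beta_X-\beta)\mu_2. \tag{11}
$$
Defining $g_i$ by $g_i^T\xi=a_i^T(\hat\Gamma-\beta_X\hat\gamma)$, we also have
$$
s_1^\circ(\beta_X)=g_1^T\xi+\xi^TH\xi-\mathrm{tr}H,\qquad s_2^\circ(\beta_X)=g_2^T\xi. \tag{12}
$$
This pair has covariance matrix $(v_{ij})$.

**Lemma A1.** *Under Condition A1, uniformly over $|\beta-\beta_X|\le1$ and for $l=0,1,2$,*
$$
\mathrm{var}\{s_i^{\circ(l)}(\beta)\}\le C\bar v_i,\qquad |s_i^{\circ\prime}(\beta)+\mu_i|\le C|\beta-\beta_X||\mu_i|+O_P(\bar v_i^{1/2}).
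$$
*Under Condition A3, the same bounds hold for $s_i$, and $s_i(\beta_X)=s_i^\circ(\beta_X)+o_P(v_{ii}^{1/2})$.*

*Proof.* In the bounded case, $\|M^{(l)}(\beta)\|\le Cn$ and $\|a_2\|\le Cn\|\tilde\gamma\|$, so (9) gives the variance bound.

In the proportional case,
$$
U(\beta)=(r\hat\gamma+\beta\hat\Gamma)^TW(\hat\Gamma-\beta\hat\gamma)/(r+\beta^2).
$$
The two vectors in this product are independent at $\beta_X$, which yields
$$
v_{11}=(r+\beta_X^2)\,a_1^T\Sigma_\gamma a_1+r\,\mathrm{tr}\{(W\Sigma_\gamma)^2\},\qquad \|H\|=\tfrac{\sqrt r}2\|\Sigma_\gamma^{1/2}W\Sigma_\gamma^{1/2}\|. \tag{13}
$$
Each $U^{(l)}$ combines $\hat\gamma^TW\hat\gamma$, $\hat\gamma^TW\hat\Gamma$ and $\hat\Gamma^TW\hat\Gamma$ with bounded coefficients. By (9) and (13), each of these has variance at most $Cv_{11}$. Also $\mathrm{var}(s_2^{(l)})\le Ca_2^T\Sigma_\gamma a_2\le Cv_{22}$.

In both cases $|\gamma^TQ^{(l)}W\gamma|\le C\mu_1$. Hence (11) gives $|Es_i^{\circ\prime}(\beta)+\mu_i|\le C|\beta-\beta_X||\mu_i|$. For $f=s_i^\circ-Es_i^\circ$, we have $\sup|f'|\le|f'(\beta_X)|+\int|f''|$, whose mean is at most $C\bar v_i^{1/2}$.

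Finally, (9) and (10) show that $(s_1-s_1^\circ)^{(l)}$ has mean zero and variance at most $(\nu/m_2)\,\mathrm{var}(s_1^{\circ(l)})$. This proves the claims for $s_1$. ∎

### A2.2 Proofs of the Results in Section 2.2

**Proof of Proposition 1.** Let $\mathcal F$ include the whole panel. Consider a block with sample correlation $\hat\rho$, and put $p=\hat\rho^2/2\in[0,1/2]$. Then $W_{jj}=n/(2-p)$, and the two DEEM ratios are $(1-p)/(4-6p)$ and $(1-p)/(9-6p)$. The eigenvalues of $W/n$ lie in $[1/3,1]$, so the bounded case applies.

The contribution of this block to (2) is
$$
\frac{\beta p\,\{1-p-6\beta^2(1+p)\}}{(2-p)\{1-p+\beta^2(4-6p)\}\{1-p+\beta^2(9-6p)\}}\le-cp\qquad(1/2\le\beta\le2).
$$
The $q/2$ values of $p$ are independent and bounded, with mean $1/\{2(m-1)\}$. Since $q/m\to\infty$, Chebyshev's inequality gives $\sup_{[1/2,2]}\Delta(\beta;R)\le-cq/m$ with probability tending to one.

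By Lemma A1, $\sup_{|\beta-1|\le x}|s_1^\circ(\beta)|=O_P(\sqrt q+xn\|\gamma\|^2)$ for $x\le1$. This is $o_P(q/m)$ when $x=b\sqrt q/(n\|\gamma\|^2)$. It is also $o_P(q/m)$ when $x=1$ and $n\|\gamma\|^2=o(q/m)$. Thus $U=s_1^\circ+\Delta$ is negative on the stated sets. ∎

**Proof of Proposition 2.** The first claim follows from (11), the linearity of $\Delta$ in $R$, and $E\check R=R$. In the proportional case, every numerator in (2) is zero for any matrix in place of $R$. ∎

### A2.3 Proofs of the Results in Section 2.3

**Proof of Theorem 1.**

*Expansion.* Lemma A1 and Condition A2 give $s_i(\beta_X)=o_P(|\mu_i|)$ and, uniformly,
$$
|s_i'(\beta)/\mu_i+1|\le C|\beta-\beta_X|+o_P(1).
$$
Thus $s_i'/\mu_i\le-1/2$ on a fixed neighborhood of $\beta_X$ with probability tending to one. There is then exactly one zero in this neighborhood, at distance at most $2|s_i(\beta_X)/\mu_i|=o_P(1)$ from $\beta_X$. The mean value theorem gives
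$$
\hat\beta_i-\beta_X=s_i^\circ(\beta_X)/\mu_i+o_P(\psi_{ii}^{1/2}). \tag{14}
$$

*Normality.* By (4), (12) and (14), the standardized ensemble equals $T+o_P(1)$. Here $T$ is as in (9), with variance one and $A=w_1H/\{\mu_1(w^T\Psi w)^{1/2}\}$. By (4), $\|A\|\le C\|H\|/v_{11}^{1/2}$.

In an eigenbasis of $A$, write $T=\sum_j\{\alpha_j(\zeta_j^2-1)+b_j\zeta_j\}$ with independent standard normal $\zeta_j$. Under Condition A4, for fixed $t$,
$$
\log Ee^{\mathrm itT}=\sum_j\left\{-\mathrm it\alpha_j-\tfrac12\log(1-2\mathrm it\alpha_j)-\frac{t^2b_j^2}{2(1-2\mathrm it\alpha_j)}\right\}=-\frac{t^2}2+O(\|A\|).
$$
This proves (ii) and the sufficiency in (i).

*Necessity of Condition A4.* Take $w=(1,0)^T$ and suppose A4 fails. Along a subsequence, one summand of $T$ converges in law to $\alpha(\zeta^2-1)+b\zeta$ with $\alpha\neq0$, and the independent sum of the others also converges. The first limit is nonconstant and bounded on one side, so it is not normal. By Cramér's decomposition theorem, the limit of $T$ is not normal either.

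*Necessity of Condition A2.* In the proportional case $s_1=s_1^\circ$. Suppose $\mu_1^2\le Cv_{11}$ along a subsequence. Lemma A1 gives $\sup|s_1'|=O_P(v_{11}^{1/2})$, so a consistent zero forces $s_1(\beta_X)/v_{11}^{1/2}=o_P(1)$. This is impossible, because by (9) that variable has second moment one and fourth moment at most 15.

*Variance estimation.* We already have $s_i'(\hat\beta_1)/\mu_i\to-1$. Consider the numerator of (8), first at $\beta_X$.

There $\Omega^{1/2}\nabla s_1=g_1+2H\xi$ and $\Omega^{1/2}\nabla s_2=g_2$. Hence $\nabla s_i^T\Omega\nabla s_j$ has mean $v_{ij}+2\,\mathrm{tr}(H^2)1\{i=j=1\}$. Its variance is zero if $i=j=2$, and at most $16\|H\|^2v_{jj}=o(v_{11}v_{jj})$ if $i=1$. By (10), conditionally on $Z$, replacing $\Omega$ by $\check\Omega$ changes it by $o_P\{(v_{ii}v_{jj})^{1/2}\}$.

For $A\succeq0$, we have $\mathrm{tr}(A\Omega A\Omega)\le\{\mathrm{tr}(A\Omega)\}^2$. Apply (10) to $\check\Omega_b$ with $A=M\check\Omega_aM$, and then to $\check\Omega_a$ with $A=M\Omega M$. This gives $\mathrm{tr}(M\check\Omega_aM\check\Omega_b)=\{1+o_P(1)\}\mathrm{tr}(H^2)$. The numerator at $\beta_X$ is therefore $v_{ij}+o_P\{(v_{ii}v_{jj})^{1/2}\}$.

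To move to $\hat\beta_1$, let $f(\beta)$ be $\check\Omega^{1/2}\nabla s_i(\beta)$ or, with $i=1$ and the Frobenius norm, $\check\Omega_a^{1/2}M(\beta)\check\Omega_b^{1/2}$. By (9), Lemma A1 and Condition A5,
$$
E\|f'(\beta)\|^2\le2\,\mathrm{var}\{s_i^{\circ\prime}(\beta)\}\le Cv_{ii}.
$$
So $\|f(\hat\beta_1)-f(\beta_X)\|^2\le|\hat\beta_1-\beta_X|\int\|f'\|^2=o_P(v_{ii})$. This proves consistency of $\hat\Psi$.

*Estimated weights.* Let $D=\mathrm{diag}(\psi_{ii}^{1/2})$, $F=D^{-1}\Psi D^{-1}$ and $\hat F=D^{-1}\hat\Psi D^{-1}$. Let $x=D^{-1}\mathbf 1/\|D^{-1}\mathbf 1\|$ and $y=D^{-1}(\hat\beta_1-\beta_X,\hat\beta_2-\beta_X)^T=O_P(1)$. The studentized estimator is $x^T\hat F^{-1}y/(x^T\hat F^{-1}x)^{1/2}$. Under (5), replacing $\hat F$ by $F$ changes it by $o_P(1)$, and (ii) applies. ∎

**Proof of Corollary 1.** The bounded case holds, and so does Condition A4. By (2), $\Delta\equiv0$ for the stated $r_j$. The bounds for $s_i^\circ$ did not use the form of the covariance matrices in (1).

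Let $\hat s_i$ be the original DEEM estimating functions. We have $n\|\hat\Gamma-\beta_X\hat\gamma\|^2=O_P(q)$ and $n\|Z\|^2=O_P(\bar v_1)$. The errors in $W/n$, $Q$ and $Q'$ are $O_P(\epsilon_n)$, uniformly in $\beta$. Consequently,
$$
\hat s_i(\beta_X)-s_i^\circ(\beta_X)=O_P\{\epsilon_n(q\bar v_i)^{1/2}\}=o_P(v_{ii}^{1/2}),\qquad
\sup_{|\beta-\beta_X|\le1}|\hat s_i'-s_i^{\circ\prime}|=O_P\{\epsilon_n(\bar v_1\bar v_i)^{1/2}\}.
$$
For $i=1$, the last rate is $\epsilon_nq+\epsilon_nn\|\gamma\|^2=o(\mu_1)$. For $i=2$, it is at most $\epsilon_n(q\bar v_2)^{1/2}+\epsilon_nn\|\gamma\|\|\tilde\gamma\|=o(|\mu_2|)$. The expansion and normality steps above therefore apply to $\hat s_i$. ∎

To verify Remark 2, note that the strength condition of Wang et al. (2024) gives $\bar v_1\asymp n\|\gamma\|^2\to\infty$. Their angle conditions give $|\mu_2|\ge cn\|\gamma\|\|\tilde\gamma\|$, $v_{11}\ge cn\|\gamma\|^2$ and $v_{22}\ge cn\|\tilde\gamma\|^2$. The remaining assumptions of Corollary 1 follow.

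### A2.4 Proofs of the Results in Section 2.4

The next lemma is an isotropic Marchenko–Pastur law of the type in Bai et al. (2007). We give the standard argument because our coordinates need not be independent.

**Lemma A2.** *Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be i.i.d. with $E\xi_1\xi_1^T=I$. Suppose $\mathrm{var}(\xi_1^TA\xi_1)\le\nu\,\mathrm{tr}(A^2)$ for symmetric $A$, where $1\le\nu=o(\sqrt m)$. Let $\Xi=m^{-1}\sum_i\xi_i\xi_i^T$ and $\phi=d/m\le1-c_0$. For $l=1,2$, uniformly over $d$, the law of $\xi_1$ and unit vectors $u$,*
$$
E\left[1\{\Xi\succeq cI\}\,\big|u^T\Xi^{-l}u-(1-\phi)^{1-2l}\big|\right]\to0.
$$

*Proof.* Fix $z>0$. Let $T=T(z)=(\Xi+zI)^{-1}$, and let $T_i$ omit the $i$th summand of $\Xi$. The Sherman–Morrison formula gives $0\le u^T(T_i-T)u\le(u^TT_i\xi_i)^2/m$ and $|\mathrm{tr}(T_i-T)|\le1/z$.

Since $E(b^T\xi_1)^4\le2\nu\|b\|^4$, the Efron–Stein inequality gives $\mathrm{var}(u^TTu)=O(\nu/m)$. Averaging over a basis gives the same bound for $\mathrm{tr}(T)/d$. With $t=E\,\mathrm{tr}(T)/d$, it follows that $\xi_1^TT_1\xi_1/m-\phi t$ has $L^2$ norm $O(\sqrt{\nu/m})$. Hence
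$$
1-zEu^TTu=Eu^TT\Xi u=E\frac{(u^TT_1\xi_1)(\xi_1^Tu)}{1+\xi_1^TT_1\xi_1/m}=\frac{Eu^TTu}{1+\phi t}+O\left(\frac\nu{\sqrt m}\right).
$$
Averaging over a basis yields $zt+t/(1+\phi t)=1+o(1)$. The left side has derivative at least $z$ in $t$. So $t$, and then $u^TTu$ in $L^2$, differ by $o(1)$ from the positive root
$$
t_\phi(z)=2\big/\big[1-\phi+z+\{(1-\phi+z)^2+4\phi z\}^{1/2}\big].
$$
This function is smooth on $[0,1-c_0]\times[0,1]$. At $z=0$ its value is $(1-\phi)^{-1}$ and its derivative is $-(1-\phi)^{-3}$.

On $\{\Xi\succeq cI\}$, we have $\|\Xi^{-1}-T(z)\|\le z/c^2$ and $\|\Xi^{-2}-\{T(z)-T(2z)\}/z\|\le3z/c^3$. Let $m\to\infty$ and then $z\to0$. ∎

**Proof of Theorem 2.** We apply the proportional case of Theorem 1 to $\bar\gamma$, with $\mathcal F$ generated by the training panel. Put $\eta_k=R_k^{-1/2}(S_0^{-1}\gamma)_k$ and $\Xi_k=R_k^{-1/2}\hat R_kR_k^{-1/2}$, so that $\|\eta_k\|^2=\lambda_k$. On the event in Condition A6(ii), (13) gives $\|H\|\le C$ and
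$$
\mu_1=\sum_k(1-\phi_k)\eta_k^T\Xi_k^{-1}\eta_k,\qquad
v_{11}=\sum_k(1-\phi_k)^2\{(r+\beta_X^2)\eta_k^T\Xi_k^{-2}\eta_k+r\,\mathrm{tr}(\Xi_k^{-2})\}.
$$
Apply Lemma A2 with $m_1\sim m$ observations, and use Markov's inequality on these weighted sums. We obtain $\mu_1/\lambda\to1$ and $v_{11}/(\lambda^2\sigma_*^2)\to1$ in probability. Since $\sigma_*^2\asymp(\lambda+q)/\lambda^2\to0$ and $v_{11}\to\infty$, Conditions A2 and A4 hold. Condition A5 is automatic.

The criterion in (7) has derivative $-2s_1(\beta)/(r+\beta^2)$, so $\hat\beta_1$ is a strict local minimizer. Under $\beta=\sqrt r\tan\omega$, the criterion is a constant plus a sinusoid in $2\omega$. A strict local minimizer is therefore the unique global one. Thus $\hat\beta_{\rm eff}=\hat\beta_1$ with probability tending to one. ∎

**The priors for Theorem 3.** We combine the angular parametrization of Chamberlain (2007), Gaussian random effects (Chamberlain and Imbens, 2004), and the triangular structure that Giri and Kiefer (1964) used for Hotelling's test. Two further steps are needed. We must find a least favorable distribution of the signal within a block at every strength, and we must respect the known diagonal of $R$.

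Put $\beta_X=\sqrt r\tan\omega$, $\theta=S_0^{-1}\gamma/\cos\omega$ and $N=m+3$. The data are equivalent to $N$ independent normal vectors with covariance $R$. These are $S_0^{-1}\bar\gamma$, $S_\Gamma^{-1}\hat\Gamma$, a known multiple of $S_0^{-1}(\hat\gamma-\tilde\gamma)$, and the panel. Stacked as rows, they have mean $e\theta^T$, where $e=(\cos\omega,\sin\omega,0,\dots,0)^T$. With $\Lambda_k=\theta_k^TR_k^{-1}\theta_k=\lambda_k/\cos^2\omega$,
$$
\sigma_*^2=\frac r{\cos^4\omega}\cdot\frac{\sum_k(\Lambda_k+d_k)/(1-\phi_k)}{(\sum_k\Lambda_k)^2}. \tag{15}
$$

For a block of size $d$ we use one of two models, each with independent effects $\eta_j\sim N(0,h_j)$. In the *identity model*, $R_k=I$ and $\theta_k=\eta$. In the *triangular model*, we generate $d-1$ columns in $\mathbb R^N$ by
$$
Y_j=\sum_{i<j}B_{ij}Y_i+E_j,\qquad E_j=\eta_je+\xi_j, \tag{16}
$$
where $\xi_j\sim N(0,I_N)$, $B_{ij}\sim N(0,\tau_j^2)$ and the $\eta_j$ are all independent. Given $(B,\eta)$, the rows of $Y$ are independent with covariance $F=(I-B)^{-T}(I-B)^{-1}$. The mean of $Y$ is $e\{(I-B)^{-T}\eta\}^T$.

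To turn $F$ into a correlation matrix, take an independent $\xi_0\sim N(0,I_N)$ and a constant $t>0$. Form the $d$ columns
$$
X_0=\xi_0,\qquad X_j=(1-t^2F_{jj})^{1/2}\xi_0+tY_j. \tag{17}
$$
If some $t^2F_{jj}\ge1$, use $R_k=I$ and $\theta_k=(0,\eta^T)^T$ instead. Given $(B,\eta)$, this is a block of our model with a nonsingular correlation matrix. Its strength is $\Lambda_k=\|\eta\|^2$, since strength is invariant under invertible linear maps of the columns.

The known invertible transformation of $X$ to $(X_0,(X_j-X_0)/t)$ produces $(\xi_0,Y_j+O(t)\xi_0)$. For fixed $(B,\eta,\omega)$, its Gaussian law tends in total variation to that of $(\xi_0,Y)$ as $t\to0$. By dominated convergence, the same holds after averaging over any prior. Bayes risks for bounded losses in $\omega$ can therefore be computed in (16), with arbitrarily small error.

**Lemma A3.** *Fix $\varepsilon>0$. There is a constant $C$ such that the following holds for all large $m$, all $d\le(1-c_0)m$ and all $L>0$. Put $\kappa=(1-d/m)L/(1+L)$. One of the two models can be chosen so that*
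$$
\max_jh_j\le CL,\qquad\Big|\sum_jh_j-dL\Big|\le CdL/m,
$$
*and its marginal Fisher information for $\omega$ is at most $(1+\varepsilon)\kappa dL$ at every $\omega$.*

*Proof.* *Information in one column.* Changing $\omega$ only rotates $\mathbb R^N$, so the information does not depend on $\omega$. In (16), given the earlier columns,
$$
Y_j\sim N(0,V_j),\qquad V_j=P_j^{-1}+h_jee^T,\qquad P_j=\Big(I+\tau_j^2\sum_{i<j}Y_iY_i^T\Big)^{-1}.
$$
Let $\dot e=de/d\omega$, $x=e^TP_je$, $y=\dot e^TP_j\dot e$ and $z=e^TP_j\dot e$. By the Sherman–Morrison formula, the conditional information is
$$
h_j^2\{(e^TV_j^{-1}e)(\dot e^TV_j^{-1}\dot e)+(e^TV_j^{-1}\dot e)^2\}\le\frac{h_j^2(xy+z^2)}{1+h_jx}. \tag{18}
$$
The total information is the sum of the expected conditional informations $I_j$.

Let $\tau_j\to\infty$ with the earlier $\tau_i$ fixed. Then $P_j$ tends to the projection $\Pi_j$ onto the orthogonal complement of $E_1,\dots,E_{j-1}$, which has rank $N-j+1$. Denote the limits of $x,y,z$ by $x_j,y_j,z_j$.

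The law of $\Pi_j$ is invariant under orthogonal maps that fix $e$. We may therefore average $\dot e$ over an orthonormal basis of $e^\perp$, which gives
$$
E(y_j\mid x_j)=\frac{N-j+1-x_j}{N-1},\qquad E(z_j^2\mid x_j)=\frac{x_j(1-x_j)}{N-1}.
$$
Thus $E(x_jy_j+z_j^2\mid x_j)\le(1-j/m+5/m)x_j$. The right side of (18) is bounded, and $x/(1+h_jx)$ is concave in $x$. Choosing $\tau_2,\tau_3,\dots$ large enough in turn, we obtain
$$
I_j\le\Big(1-\frac jm+\frac6m\Big)\frac{h_j^2Ex_j}{1+h_jEx_j}. \tag{19}
$$

We also need the law of $x_j$. Rotate $e$ to the first coordinate. Let $b^T$ be the first row of $(E_1,\dots,E_{j-1})$, and let $S$ be the Gram matrix of the other rows. Then $S$ is standard Wishart with $N-1$ degrees of freedom and is independent of $b$. Moreover,
$$
x_j=\frac1{1+b^TS^{-1}b}\overset d=\frac{\chi^2_{N-j+1}}{\chi^2_{N-j+1}+\sum_{i<j}(1+h_i)\zeta_i^2}, \tag{20}
$$
with independent standard normal $\zeta_i$.

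*Choice of the variances.* Take a small $\delta\in(0,1)$, and put $\phi=d/m$.

*Case 1: $\phi\le\delta$.* Use the identity model with $h_j=L$. Its information is $dL^2/(1+L)\le\kappa dL/(1-\delta)$.

*Case 2: $\phi>\delta$ and $L>1/\delta$.* In the triangular model, divide the total variance $dL$ equally among the last $\lfloor\delta m/2\rfloor$ columns. By (19), for large $m$ the information is at most
$$
(1-\phi+\delta)dL\le(1+\delta/c_0)(1+\delta)\kappa dL.
$$

*Case 3: $\phi>\delta$ and $L\le1/\delta$.* In the triangular model, take $h_j=h(j/m)$, where
$$
h(u)=\frac{\kappa(1-\kappa)}{(1-\kappa-u)^2},\qquad\int_0^uh=\frac{\kappa u}{1-\kappa-u}.
$$
Since $1-\kappa-\phi=(1-\phi)/(1+L)\ge c_0\delta/2$, we have $h\le C\min(L,1)$ on $[0,\phi]$. Also $m\int_0^\phi h=dL$ and $h$ is increasing. Hence $|\sum_jh_j-dL|\le CL\le CdL/m$.

Apply Chebyshev's inequality in (20). Uniformly in $u=j/m$,
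$$
Ex_j=x(u)+o(1),\qquad x(u)=\frac{1-u}{1+\int_0^uh}=\frac{1-\kappa-u}{1-\kappa}.
$$
The function $x(u)$ is bounded away from zero, and
$$
(1-u)\frac{h(u)x(u)}{1+h(u)x(u)}=\kappa .
$$
So (19) gives $I_j\le\{1+o(1)\}\kappa h_j$ uniformly. The total information is at most $\{1+o(1)\}\kappa dL$.

Choosing $\delta$ small in terms of $\varepsilon$ and $c_0$ completes the proof. ∎

**Proof of Theorem 3.**

*(i)* Let $\omega_0=\arctan(\beta_0/\sqrt r)$ and $\Lambda=\lambda_n/\cos^2\omega_0$. We apply Lemma A3 independently to the blocks, with values $L_k$ satisfying $\sum_kd_kL_k=\Lambda$. Put
$$
\varsigma^2=\Lambda^{-2}\sum_k\frac{d_k(1+L_k)}{1-\phi_k}\asymp\frac{\Lambda+q}{\Lambda^2}\to0 .
$$
By passing to subsequences, it suffices to treat two situations.

- If $\max_kd_k\to\infty$, take $L_k=\kappa/(1-\phi_k-\kappa)$, with $\kappa\in(0,1-\max_k\phi_k)$ chosen so that $\sum_kd_kL_k=\Lambda$. Every block then has this same $\kappa$ in Lemma A3, and $\varsigma^{-2}=\kappa\Lambda$. The largest $L_k$ belongs to the largest block, so $\max_kL_k\le\Lambda/\max_kd_k$.
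- If $\max_kd_k$ is bounded, take $L_k=\Lambda/q$. Then $\varsigma^{-2}\sim\Lambda^2/(\Lambda+q)$.

In both situations, the total information is at most $\{1+\varepsilon+o(1)\}\varsigma^{-2}$, and $\max_kL_k=o(\Lambda)$. The sum of $h_j^2$ over all blocks is therefore $o(\Lambda^2)$. By Chebyshev's inequality, $\sum_k\Lambda_k=\Lambda\{1+o_P(1)\}$ under the prior, and the second factor in (15) is $\varsigma^2\{1+o_P(1)\}$.

Independently, give $\omega$ the density $a^{-1}\cos^2\{\pi(\omega-\omega_0)/(2a)\}$ on $|\omega-\omega_0|\le a$, where $a=\sqrt b\,\varsigma/2$. The parameter then lies in $\Theta_n$ with prior probability tending to one. Given any $\hat\beta$, let $\hat\omega$ be the projection of $\arctan(\hat\beta/\sqrt r)$ onto this interval, so that $(\hat\omega-\omega)^2/\varsigma^2\le b$.

We now use the van Trees inequality (Gill and Levit, 1995). For a smooth model and a smooth prior density vanishing at the endpoints, the Bayes mean squared error is at least the reciprocal of the average model information plus the prior information. Our marginal densities are smooth and positive, and the prior information is $\pi^2/a^2$. Taking $t$ in (17) small enough for each $n$, we get
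$$
E(\hat\omega-\omega)^2/\varsigma^2\ge(1+\varepsilon+4\pi^2/b)^{-1}-o(1).
$$
Also $|\hat\beta-\beta_X|\ge\{1-o(1)\}\sqrt r\,|\hat\omega-\omega|/\cos^2\omega$. By (15), outside a prior event of vanishing probability,
$$
\min\{(\hat\beta-\beta_X)^2/\sigma_*^2,b\}\ge\{1-o(1)\}(\hat\omega-\omega)^2/\varsigma^2.
$$
The right side is bounded by $b$, so the exceptional event and the complement of $\Theta_n$ contribute $o(1)$. Letting $\varepsilon\to0$ and $b\to\infty$ proves the lower bound.

If $\log K=o(m)$, Theorem 2 applies along every sequence in $\Theta_n$. The maximal risk of $\hat\beta_{\rm eff}$ then tends to $E\min(\chi_1^2,b)\le1$.

*(ii)* Put all the signal in the large block, and let $p=d_k-1\ge N+1$. In (16), take $\eta_j=\tau_j=0$ for $j<p$, and take the fixed effect $\eta_p=\sqrt\lambda/\cos\omega$. The first $p-1$ columns do not involve $\omega$ and span $\mathbb R^N$ almost surely. Given them, $Y_p\sim N(\eta_pe,P_p^{-1})$, and $P_p\to0$ as $\tau_p\to\infty$.

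The total variation distance between the mixture laws at any two values of $\omega$ therefore tends to zero. By (17), there are mixtures over correlation matrices, both of strength exactly $\lambda$, that are arbitrarily close. The error probabilities of any test under two mixtures sum to at least one minus their distance. ∎

### A2.5 Proof of the Result in Section 3

**Proof of Theorem 4.** The pairs $(t_{1k}^\circ,t_{2k}^\circ)$ are independent over $k$ and have mean zero. Each $t_{ik}^\circ$ is the sum of a centered Gaussian polynomial as in (9) and an uncorrelated term $\ell^T\beta_G$. The vector $\ell$ is linear in $\hat\gamma_k$ for $i=1$ and constant for $i=2$.

By Condition A7(ii), $E\{(\ell^T\beta_G)^4\mid\ell\}\le C\{\ell^T\mathrm{cov}(\beta_G)\ell\}^2$. A nonnegative quadratic form in a Gaussian vector has second moment at most three times its squared mean. Together with (9), this gives
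$$
E(t_{ik}^\circ)^4\le Cu_{ik}^2. \tag{21}
$$
By Condition A7(iv) and (4), Lyapunov's theorem applies to $\sum_k\sum_iw_it_{ik}^\circ/\mu_i$.

Conditioning on $\hat\gamma$ shows that $u_1\ge2\beta_X^2\,\mathrm{tr}\{(W\Sigma_\gamma)^2\}$. Let $\delta_k=t_{1k}(\beta_X)-t_{1k}^\circ$. By Condition A3, both $E(\sum_k\delta_k)^2$ and $E\sum_k\delta_k^2$ are at most $\nu u_1/m_2=o(u_1)$.

By (9) and Conditions A3 and A7(iii), both $\mathrm{var}(\sum_kt_{ik}')$ and $\sum_k\mathrm{var}(t_{ik}')$ are $o(\mu_i^2)$. With Condition A7(iv), this gives
$$
\sum_kt_{ik}'=-\mu_i\{1+o_P(1)\},\qquad\sum_k(t_{ik}')^2=o_P(\mu_i^2).
$$
The equations are linear in $\beta$, so $\hat\beta_{i,\rm p}-\beta_X=\sum_kt_{ik}^\circ/\mu_i+o_P(u_i^{1/2}/|\mu_i|)$. This proves normality.

For the variance, (21) gives
$$
\mathrm{var}\Big(\sum_kt_{ik}^\circ t_{jk}^\circ\Big)\le C\sum_ku_{ik}u_{jk}=o(u_iu_j).
$$
Moreover,
$$
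\sum_k\{t_{ik}(\hat\beta_{i,\rm p})-t_{ik}^\circ\}^2\le2\cdot1\{i=1\}\sum_k\delta_k^2+2(\hat\beta_{i,\rm p}-\beta_X)^2\sum_k(t_{ik}')^2=o_P(u_i).
$$
The Cauchy–Schwarz inequality now yields consistency of $\hat\Psi_{\rm p}$. Estimated weights are handled as in the proof of Theorem 1. ∎
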